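# A Cube-Root Law for the Width of Deep Tanh Networks Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks with smooth activations, trained by gradient descent (GD), inherit the minimax rates of their neural tangent kernel (NTK) when the width is a large polynomial in the sample size $n$. We determine the width that is really needed for tanh and related activations, at any fixed depth and input dimension $d$. Given enough samples, a network of width $m$ follows kernel GD for $m^{3-o(1)}$ iterations, and in general no longer. For uniform inputs and source exponent $\beta\ge1/2$, let $\alpha_\beta\in(0,1/3]$ solve $54\beta^3\alpha(1-\alpha)^2=1$. If $m\ge n^{\alpha}$ with $\alpha>\alpha_\beta$, GD attains the exact minimax rate $(\log n)^{3(d-1)/2}/n$ within $n$ iterations. If $m\le n^\alpha$ with $\alpha<\alpha_\beta$, all these iterates miss the rate by a power of $n$. For targets in the kernel's Hilbert space the critical width is therefore $n^{1/3}$, whereas the previous guarantee required about $n^5$.

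## 1 Introduction

The NTK [3] describes the training of an infinitely wide network as a kernel method. Zhou, Wang, Wagner, Lei, Kloft and Ying [1] made this description quantitative for deep neural networks (DNNs) with smooth activations. They bound the squared distance between network GD and kernel GD after $T$ steps by $\widetilde O(T^4/m)$, and they deduce minimax rates at polynomial width.

For a target in the reproducing kernel Hilbert space (RKHS), the standard bound on the squared bias of kernel GD is of order $1/T$. The approximation in [1] is below this scale only when $T\lesssim m^{1/5}$. This leads to our first question.

> *For how long does a DNN of width $m$ really follow its infinite-width kernel?*

The resulting statistical guarantee needs far more neurons per layer than there are samples, and it has no matching lower bound. This leads to the second.

> *What is the smallest width at which early-stopped GD is minimax optimal?*

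We answer both questions for the model of [1], with activations in a class containing tanh and arctan.

- **A cube-root law.** For every input distribution and every bounded-norm RKHS target, the squared distance to kernel GD at step $k$ is at most $m^{-c}/k$, up to $k=\min\{n,m^{3-\theta}\}$ for any fixed $\theta>0$. The exponent $3$ cannot be increased.
- **The critical width.** For uniform inputs, the threshold for the exact minimax rate is $n^{\alpha_\beta}$. The exponent does not depend on the depth or the dimension. It equals $1/3$ for $\beta=1/2$ and about $0.019$ for $\beta=1$.
- **The spectrum of the finite-width deep NTK.** The analysis in [1] avoids this spectrum because the layers are dependent. We determine it up to factors $m^{o(1)}$ at every polynomially small scale, including scales at which it differs from the infinite-width spectrum.

## 2 Related Work

**NTK-based regression.** Minimax rates for shallow networks were proved in [4, 5, 6], and for deep networks in [1, 2]. These works give sufficient widths. In classification with a margin, polylogarithmic width can suffice [7]. Our lower bound rules out the analogous statement for our regression problem.

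**Random features.** Leverage scores govern how many random features reproduce a kernel at a given scale [8, 9]. Avron et al. [10] showed that Gaussian Fourier features undersample rare high frequencies, and derived a lower bound from this. That mechanism is the closest precedent for ours. Ming and Yu [11] prove spectral approximation rates for Fourier and tanh features. In these works the features are fixed and independent.

**Spectra of neural kernels.** We use the dual activations of [12]. Murray et al. [13] expand the deep NTK in a power series and bound its coefficients for shallow tanh networks. Di Lillo et al. [14] study how depth moves spectral mass, and Holzmüller and Schölpple [15] prove superpolynomial eigenvalue decay for smooth activations. These spectral decay results concern infinite width.

**Techniques.** We use the small-ball method [16] and Cramér's exponential tilting. Measuring the change of a Jacobian relative to the Jacobian itself is familiar from nonlinear Landweber iteration [17]. Lemma 9 extends the gradient estimate of [1] to complex inputs.

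## 3 Problem Settings

Let $\rho$ be a distribution on $\mathbb S^{d-1}\times[-1,1]$, with $d\ge2$, and let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample. Write $f_\rho(x)=\mathbb E[y\mid x]$ and $\mathcal L_S(f)=\frac1{2n}\sum_i(f(x_i)-y_i)^2$. The excess risk is $\varepsilon_{\rm risk}(f)=\frac12\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm of the input distribution.

### 3.1 Analyzed Model

Let $L\ge1$, let $m$ be even, and put $c_\sigma=1/\mathbb E\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$. The network is
$$h^0(x)=x,\qquad h^\ell=\sqrt{c_\sigma/m}\;\sigma(W^\ell h^{\ell-1})\in\mathbb R^m,\qquad f_W=a^\top h^L .\tag{1}$$

**Assumption 1 (Activation).** The function $\sigma$ is odd and bounded, and $\sigma'(t)=\int_{\mathbb R}e^{iut}\varphi(u)\,du$ for an even integrable $\varphi\ge0$. Moreover $\varphi(u)=e^{-(\varpi+o(1))u}$ as $u\to\infty$, for some $\varpi>0$.

For tanh, $\varphi(u)=u/(2\sinh(\pi u/2))$. For arctan, $\varphi(u)=e^{-|u|}/2$. The assumption is in force throughout. It implies that $\sigma$ and its derivatives are holomorphic and bounded on each strip $|\operatorname{Im}z|\le\varpi'<\varpi$.

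### 3.2 Learning Algorithm

We use the symmetric initialization of [1]. All entries of $W(0)$ and $a$ are independent standard normals, except that the last layer is paired: $w^L_{r+m/2}(0)=w^L_r(0)$ and $a_{r+m/2}=-a_r$. Here $w_r^\ell$ is row $r$ of $W^\ell$. The vector $a$ stays fixed, and all hidden layers are trained:
$$W(k+1)=W(k)-\eta\nabla_W\mathcal L_S(f_{W(k)}),\qquad 0<\eta\le(2c_\sigma\|\sigma\|_\infty\|\sigma'\|_\infty)^{-2}.\tag{2}$$

The pairing makes $f_W$ vanish whenever $W^L=W^L(0)$. Hence $\Phi:=\nabla f_{W(0)}$ has only last-layer components. The finite-width NTK is $K^m(x,x')=\langle\Phi(x),\Phi(x')\rangle$.

### 3.3 Kernel Regression and Regularity Conditions

Let $\hat\sigma(t)=c_\sigma\mathbb E[\sigma(Z)\sigma(Z')]$, where $Z,Z'$ are standard normal with correlation $t$. Put $\kappa_0(t)=t$ and $\kappa_\ell=\hat\sigma\circ\kappa_{\ell-1}$. The infinite-width NTK is
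$$K(x,x')=\kappa_{L-1}(t)\,\hat\sigma'(\kappa_{L-1}(t)),\qquad t=x^\top x'.$$
Its RKHS $\mathcal H_K$ consists of odd functions. Kernel GD starts at $g_0=0$ and follows
$$g_{k+1}=g_k-\frac\eta n\sum_i(g_k(x_i)-y_i)K(\cdot,x_i).$$

Let $\mathbf L$ be the integral operator of $K$ under the uniform measure. We write $\mathcal P_\beta$ for the class of $\rho$ with uniform inputs and $f_\rho=\mathbf L^\beta g$ for some $\|g\|_\rho\le B$.

The parameters $d,L,\sigma,\eta,B$ and the exponents in each statement are fixed, and constants may depend on them. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, over the initialization and the sample, uniformly in all other quantities. In Theorem 3 and Corollary 4 we also let $n\to\infty$.

## 4 Overview of Our Results

### 4.1 The Cube-Root Law

**Theorem 1 (Informal).** *For RKHS targets, a DNN keeps up with $T\le n$ steps of kernel GD exactly when its width exceeds $T^{1/3+o(1)}$. It attains the minimax rate within $n$ steps exactly when its width exceeds $n^{1/3+o(1)}$.*

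The following heuristic explains the exponent. A last-layer preactivation is nearly a Gaussian field, whose slope has some variance $v$. With probability about $e^{-b}$, its largest slope is $\sqrt{2vb}$. The neuron then has a complex singularity at distance $\varpi/\sqrt{2vb}$ from the sphere. Such neurons contribute
$$\exp\big(-b-2\varpi j/\sqrt{2vb}\big)$$
to the eigenvalue of degree $j$.

At the best $b$, the first term is one third of the exponent. An eigenvalue of size $1/T$ is therefore carried by a fraction $T^{-1/3}$ of the neurons. A network much narrower than $T^{1/3}$ contains none of them.

### 4.2 Comparison with Prior Work

For uniform inputs, the capacity assumption of [1] holds with every exponent $\gamma>0$, by (10) below. The table shows the earlier guarantees as $\gamma\downarrow0$.

| Work | Network | Excess risk | Sufficient width | Matching lower bound |
|---|---|---|---|---|
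| [5] | shallow | $n^{-1+o(1)}$ | about $n$ | no |
| [1] | deep | $n^{-1+o(1)}$ | about $n^{1+2/\beta}$ | no |
| This paper | any fixed depth | $(\log n)^{3(d-1)/2}/n$ | $n^{\alpha}$, any $\alpha>\alpha_\beta$ | yes |

The earlier results cover more activations and also $\beta<1/2$, and [1] covers stochastic GD. The model of [5] has a different initialization, and hence a different kernel.

## 5 Main Results

### 5.1 The Sharp Horizon of the Kernel Approximation

**Theorem 2.** *For every $\theta\in(0,1)$ there is $c>0$ such that the following hold.*

1. *Let $\rho$ be any distribution with $\|f_\rho\|_{\mathcal H_K}\le B$. Then w.h.p.*
$$\|f_{W(k)}-g_k\|_\rho^2\le\frac{m^{-c}}k\qquad\text{for all }1\le k\le\min\{n,m^{3-\theta}\}.$$
2. *If $m^{3+\theta}\le T\le n$, there is $\rho\in\mathcal P_{1/2}$ for which w.h.p. $\|f_{W(T)}-g_T\|_\rho^2\ge T^{c}/T$.*

**Proof sketch.** We first couple each layer to independent isotropic Gaussian fields, in a norm that controls all frequencies. This is possible because the slope variance grows by a fixed factor per layer, so errors from earlier layers are smoother than the features of the current one. We then show that $K^m-K$, and the change of the tangent kernel during training, are small relative to a regularization of $K$ at scale $1/T$. Relative errors accumulate only logarithmically along GD.

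For part 2 we choose a spherical harmonic that kernel GD learns but that the initial network barely sees. We show that training cannot move any neuron far enough to change this.

### 5.2 The Critical Width for Minimax-Optimal Generalization

Put $\mathfrak r_n=(\log n)^{3(d-1)/2}/n$. For $\beta\ge1/2$, let $\alpha_\beta$ be the unique solution in $(0,1/3]$ of
$$54\beta^3\alpha(1-\alpha)^2=1.\tag{3}$$

**Theorem 3.** *Fix $\beta\ge1/2$ and $\alpha>0$. There are $c,C>0$ such that the following hold for large $n$.*

1. *Every estimator has, for some $\rho\in\mathcal P_\beta$, excess risk at least $c\,\mathfrak r_n$ with probability at least $1/2$.*
2. *If $\alpha>\alpha_\beta$ and $m\ge n^\alpha$, there is a deterministic $T\le n$ such that, for every $\rho\in\mathcal P_\beta$, w.h.p.*
$$\varepsilon_{\rm risk}(f_{W(T)})\le C\,\mathfrak r_n .$$
3. *If $\alpha<\alpha_\beta$ and $m\le n^\alpha$, there is $\rho\in\mathcal P_\beta$ for which w.h.p.*
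$$\min_{k\le n^{1+c}}\varepsilon_{\rm risk}(f_{W(k)})\ge n^{-1+c}.$$

Part 3 applies to every stopping rule within the stated horizon. Part 2 covers widths far below the range of Theorem 2. Its proof uses a lower bound on $K^m$ at scales where $K^m$ no longer approximates $K$ (Proposition 11).

**Corollary 4.** *Suppose the inputs are uniform and $f_\rho$ is a fixed odd real-analytic function. For every $\alpha>0$, width $m\ge n^\alpha$ suffices for GD to reach excess risk $O(\mathfrak r_n)$ w.h.p. within $n$ steps.*

*Proof.* The degree-$j$ component of $f_\rho$ is $O(e^{-cj})$. By (11), $\rho$ belongs to $\mathcal P_\beta$ for every $\beta$, with a suitable $B$. Finally, $\alpha_\beta\to0$ as $\beta\to\infty$. ∎

## 6 Conclusion

For deep tanh networks, the width needed for optimal generalization is set by the supply of unusually steep neurons at initialization. This gives matching upper and lower exponents for the nonlinear training dynamics.

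The results are asymptotic, with $d$ and $L$ fixed. They do not cover stochastic GD, $\beta<1/2$, or the uncentered logistic sigmoid. The lower bound concerns the first $n^{1+c}$ iterations, and we do not claim that much longer training cannot compensate for a smaller width.

# Appendix

## A Problem Reformulation

**Conventions.** The width $m$ is large and $\Lambda=\log m$. The constants $c,C>0$ may change from line to line. The auxiliary constant $\epsilon>0$ is small and is chosen last in each proof. Constants in exponents of $m$ never depend on $\epsilon$, while other constants may.

Functions on the sphere may take values in a Hilbert space, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability measure. We write $P_j$ for the projection onto spherical harmonics of degree $j$. This space has dimension $N_j\le C(1+j)^{d-2}$.

A kernel is *isotropic* if it depends only on $x^\top x'$. It then acts on degree $j$ by a scalar, its $j$-th eigenvalue. The eigenvalues of $K$ are denoted by $\mu_j$. We write $\preceq$ for the positive semidefinite order and $F\otimes F'$ for the kernel $\langle F(x),F'(x')\rangle$. For a kernel $Q$, the quantity $\|F\|_Q^2$ is the sum of the squared RKHS norms of the coordinates of $F$.

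The *tube of radius $\tau$* consists of the complexified great circles $z\mapsto x\cos z+x'\sin z$, with $x\perp x'$ unit vectors and $|\operatorname{Im}z|\le\tau$. If $F$ extends holomorphically along all of them, $\|F\|_{[\tau]}$ denotes its supremum norm there.

**Lemma 5.**

1. $\|P_jF\|_\infty\le\sqrt{N_j}\,\|P_jF\|_2$.
2. *If $F$ is a polynomial of degree at most $j$, its $k$-th derivative along great circles is bounded by $j^ke^{j\tau}\|F\|_\infty$ on the tube of radius $\tau$.*
3. $\|P_jF\|_\infty\le2N_j(1+1/\tau)e^{-j\tau}\|F\|_{[\tau]}$.

*Proof.* Part 1 follows from the addition theorem. Part 2 is Bernstein's inequality for trigonometric polynomials.

For part 3, fix $x$ and average $F(x\cos z+x'\sin z)$ over $x'\perp x$. This does not change $P_jF(x)$. The average is even and periodic in $z$, and its $k$-th Fourier coefficient has norm at most $e^{-|k|\tau}\|F\|_{[\tau]}$. The terms with $|k|<j$ form a polynomial of degree less than $j$ in $\cos z$, which $P_j$ annihilates. The other terms sum to at most $2(1+1/\tau)e^{-j\tau}\|F\|_{[\tau]}$, and the kernel of $P_j$ is bounded by $N_j$. ∎

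By the Hermite expansion, $\hat\sigma$ is an odd power series whose coefficients are nonnegative and sum to one. It is not linear, so
$$\chi:=\hat\sigma'(1)>1,\qquad q:=\chi^{1/4}>1 .$$
To layer $\ell$ we attach $v=\kappa_{\ell-1}'(1)=\chi^{\ell-1}$ and
$$\tau(b)=\frac{\varpi}{\sqrt{2vb}},\qquad s_j=\inf_{b>0}\{b+2j\tau(b)\}=3\Big(\frac{\varpi^2j^2}{2v}\Big)^{1/3},\qquad\omega_j=\inf_{0<b\le\Lambda}\{b+2j\tau(b)\}.\tag{4}$$
Thus $j\tau(b)=(s_j/3)^{3/2}b^{-1/2}$, and the first infimum is attained at $b=s_j/3$.

Let $j_m\asymp\Lambda^{3/2}$ be the largest $j$ with $s_j\le3\Lambda$. Then $\omega_j\ge s_j$, with equality for $j\le j_m$. The ratio $\omega_j/j$ is nonincreasing and at least $2\tau(\Lambda)$. The substitution $b\mapsto\chi^{-1/3}b$ compares consecutive layers:
$$s_j^{(\ell)}=\chi^{1/3}s_j^{(\ell+1)},\qquad\omega_j^{(\ell)}\ge\chi^{1/3}\omega_j^{(\ell+1)}.\tag{5}$$
We also allow $m=\infty$, which means $\omega_j=s_j$ and $j_m=\Lambda=\infty$. When no layer is specified, these quantities refer to layer $L$.

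We use two norms,
$$\|F\|_\sharp=\sum_j(1+j)^2e^{q\omega_j/2}\|P_jF\|_\infty,\qquad\|F\|_{\mathcal G}^2=\sum_je^{(1-2\epsilon)\omega_j}\|P_jF\|_2^2 .$$
Lemma 5(2) and the properties of $\omega_j/j$ give
$$\|P_{\le i}F\|_{[q\omega_i/(2i)]}\le\|F\|_\sharp,\qquad\|F\|_{[q\tau(\Lambda)]}\le\|F\|_\sharp .\tag{6}$$
Lemma 5(3) and the inequality $\omega_j\le t+2j\tau(t)$ give
$$\|F\|_{\mathcal G}\le\Lambda^Ce^{t/2}\|F\|_{[(1-\epsilon)\tau(t)]}\qquad(1\le t\le\Lambda).\tag{7}$$

## B The Network near Initialization

### B.1 A Single Neuron

Fix a layer $\ell$, and let $\lambda_j$ be the eigenvalues of $\kappa_{\ell-1}$. Suppose that
$$\lambda_j\le Ce^{-q's_j}\quad\text{for some }q'>q.\tag{8}$$
This is trivial for $\ell=1$. We prove it for all layers after Lemma 6.

Let $h^\infty=(\sqrt{\lambda_j}Y_{j,i})_{j,i}$, where $(Y_{j,i})$ is an orthonormal basis of harmonics. Let $G^\infty=\langle\xi,h^\infty\rangle$, where $\xi$ has independent standard normal coordinates, and put $G=P_{\le j_m}G^\infty$. By (8),
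$$\mathbb E|G^\infty(x)-G(x)|^2=\|P_{>j_m}h^\infty(x)\|^2\le Cm^{-3}.$$

For a real odd function $g$, define a seminorm $\varsigma$ and the *level* $b$ by
$$\varsigma(g)=\|\nabla g\|_\infty+\epsilon_1\sum_j(1+j)^2e^{qs_j/2}\|P_jg\|_\infty,\qquad b(g)=\frac{(1-\epsilon)\varsigma(g)^2}{2v}.$$

Consider any isotropic centered Gaussian field with eigenvalues at most $\lambda_j$. Its derivatives in unit tangent directions have variance at most $v$. By (8) we can fix $\epsilon_1>0$ so that $\varsigma$ is a $\sqrt{(1+\epsilon)v}$-Lipschitz function of the Gaussian coordinates, with bounded mean. Gaussian concentration gives, for every such field,
$$\mathbb E\,e^{(1+\epsilon^2)b}\le C.\tag{9}$$

**Lemma 6.** *Let $m\le\infty$. Let $g$ be real and odd, of degree at most $j_m$ and of finite level $b$.*

1. *There is a constant $i_0$ such that, for $i\ge i_0$, we have $|\operatorname{Im}P_{\le i}g|\le(1-\epsilon/2)\varpi$ on the tube of radius $\min\{qs_i/(2i),(1-\epsilon)\tau(b)\}$.*
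2. *Let $b\le\Lambda$ and $\psi\in\{\sigma,\sigma'\}$. Let $\delta$ be complex valued with $\|\delta\|_\sharp\le\epsilon\varpi/4$. Then*
$$\|\psi(g+\delta)F\|_{\mathcal G}\le Ce^{b/2}\|F\|_\sharp,\qquad\|(\psi(g+\delta)-\psi(g))F\|_{\mathcal G}\le Ce^{b/2}\|\delta\|_\sharp\|F\|_\sharp .$$

*Proof.* (1) Call the radius $\tau$ and restrict $P_{\le i}g$ to a great circle. On the real axis it is real, and its derivative is at most $\|\nabla g\|_\infty+\|g\|_\sharp/i$. On the tube its second derivative is at most $\|g\|_\sharp$. Both bounds follow from Lemma 5(2). For large $i$ we have $1/i+\tau/2\le\epsilon_1$. Taylor's formula then bounds the imaginary part by $\tau\varsigma(g)\le\sqrt{1-\epsilon}\,\varpi$.

(2) Assume $\|F\|_\sharp=1$ and fix $j\ge i_0$. Truncate $g$, $\delta$ and $F$ at degree $j$. Since $\|g\|_\sharp\le C\sqrt b$, this changes $\psi(g+\delta)F$ by at most $C(1+b)e^{-\omega_j/2}$ on the sphere.

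The truncated expression is bounded by $C$ on the tube of radius $\min\{\omega_j/(2j),(1-\epsilon)\tau(b)\}$. This follows from (6) and from part 1 with $i=\min\{j,j_m\}$. Lemma 5(3) yields
$$\|P_j[\psi(g+\delta)F]\|_2\le C(1+j)^C(1+b)\big(e^{-\omega_j/2}+e^{-(1-\epsilon)j\tau(b)}\big).$$
This bound is trivial for $j<i_0$.

Because $b\le\Lambda$, we have $2j\tau(b)\ge\omega_j-b$. The right side is therefore at most $C(1+j)^Ce^{b/2}e^{-(1-\epsilon)\omega_j/2}$. Summing over $j$ proves the first inequality. The second follows from the Schwarz lemma applied to $z\mapsto(\psi(g+z\delta)-\psi(g))F$. ∎

Apply part 2 with $m=\infty$, $F=1$ and $\delta=0$. By (9), the eigenvalues of $\kappa_\ell$ are at most $C\exp(-(1-2\epsilon)s_j^{(\ell)})$. By (5) this gives (8) for the next layer, so (8) holds in all layers.

In the last layer put
$$\phi^\infty=\sqrt{c_\sigma}\,\sigma'(G^\infty)h^\infty,\qquad\phi=\sqrt{c_\sigma}\,\sigma'(G)P_{\le j_m}h^\infty .$$
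Then $K=\mathbb E\,\phi^\infty\otimes\phi^\infty$. The same argument, again with the norms for $m=\infty$, gives
$$N_j\mu_j=\mathbb E\|P_j\phi^\infty\|_2^2\le Ce^{-(1-2\epsilon)s_j},\qquad\mathbb E\|P_j\phi\|_2^2\le Ce^{-(1-2\epsilon)s_j}.\tag{10}$$

We also need a lower bound that survives a rescaling of the low frequencies. Write $\kappa_{L-1}(t)=\sum_Np_Nt^N$. The sequence $(p_N)$ is a probability distribution on the odd integers. It has mean $v$ and finite variance, and $p_1>0$.

Fix $N_*$. Split $G=G'+G''$ into independent isotropic fields, where $G'$ has covariance $\sum_{N\le N_*}p_Nt^N$. Let $\phi_\zeta$ be $\phi$ with $G$ replaced by $(1+\zeta)^{-1/2}G'+G''$.

**Lemma 7.** *Fix $A,N_*,\zeta_0$, and let $m\le\infty$. For $0\le\zeta\le\zeta_0$ and odd $j\le A\Lambda^{3/2}$,*
$$\mathbb E\|P_j\phi_\zeta\|_2^2\ge c\exp\big(-(1+\epsilon)(1+\zeta)^{1/3}s_j\big).$$

*Proof.* Put $p'_N=p_N/(1+\zeta)$ for $N\le N_*$, and $p_N'=p_N$ otherwise. Let $V_\infty=\sum p_N'$ and $\bar v=\sum Np_N'\ge v/(1+\zeta)$. The rescaled field has variance $V\in[V_\infty-Cm^{-3},V_\infty]$, and its covariance dominates $\sum_{N\le j_m}p_N'\,t^N$. The kernel of $P_{\le j_m}h^\infty$ dominates $p_1t$.

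Let $c_k$ be the $k$-th normalized Hermite coefficient of $\sigma'(\sqrt V\,\cdot)$. Let $S_k$ be a sum of $k$ independent variables with law $(p'_N/V_\infty)$. Mehler's formula and the Schur product theorem give, for every even $k$,
$$\mathbb E\,\phi_\zeta\otimes\phi_\zeta\succeq c_\sigma p_1c_k^2\;\mathbb E\big[t^{1+S_k};\ \text{all summands}\le j_m\big].$$

We estimate the two factors. By Assumption 1,
$$|c_k|=\frac1{\sqrt{k!}}\int\varphi(u)(\sqrt Vu)^ke^{-Vu^2/2}\,du\ge e^{-(\varpi+o(1))\sqrt{k/V}}.$$
For the inequality, keep only $\sqrt Vu\in[\sqrt k,\sqrt k+1]$ and use Stirling's formula.

By the Funk–Hecke and Rodrigues formulas, for odd $N\ge j$ the $j$-th eigenvalue of $t^N$ is
$$\frac{N!\,\Gamma(d/2)}{2^N\,(\frac{N-j}2)!\;\Gamma(\frac{N+j+d}2)}.$$
When $N\asymp j^{4/3}$, Stirling's formula shows that this equals $\exp(-(1+o(1))j^2/(2N))$.

Let $b_0=(v/\bar v)^{1/3}s_j/3$, and let $k$ be the least even integer above $j^2V_\infty/(2\bar vb_0)$. Then $c_k^2\ge e^{-(2+o(1))b_0}$. By Chebyshev's inequality, $S_k=(1+o(1))j^2/(2b_0)$ with probability at least $3/4$. The probability that some summand exceeds $j_m$ is at most $Ck/j_m^2=O(1/\Lambda)$.

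The $j$-th eigenvalue of $\mathbb E\,\phi_\zeta\otimes\phi_\zeta$ is thus at least $e^{-(3+o(1))b_0}$, which proves the claim for large $j$. For bounded $j$, take $k=j-1$ and the event that all summands equal one. ∎

Taking $m=\infty$ and $\zeta=0$, and absorbing the factor $N_j$, we obtain
$$\mu_j\ge c\,e^{-(1+\epsilon)s_j}\qquad(j\text{ odd}).\tag{11}$$

### B.2 Coupling the Layers to Isotropic Fields

In this subsection the features $h^\ell$ are evaluated at initialization.

**Proposition 8.** *For each $\ell\le L$ there are $c>0$ and $q'>q$ with the following property. W.h.p. there is a map $\tilde h$, determined by the layers below $\ell$, such that $\tilde h\otimes\tilde h$ is the truncation of $\kappa_{\ell-1}$ at degree $j_m$ and*
$$\|P_j(h^{\ell-1}-\tilde h)\|_2\le m^{-c}e^{-q'\omega_j/2}\qquad\text{for all }j.\tag{12}$$
*Write the preactivations of layer $\ell$ as $G_r+\delta_r$, where $G_r=\langle w_r^\ell(0),\tilde h\rangle$, and put $b_r=b(G_r)$. Then w.h.p.*
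$$\max_r\|\delta_r\|_\sharp\le m^{-c/2},\qquad\max_rb_r\le\Lambda,\qquad\frac1m\sum_re^{b_r}\le\Lambda .\tag{13}$$

*Proof.* For $\ell=1$, take $\tilde h(x)=x$.

*From (12) to (13).* Given the lower layers, the $G_r$ are independent copies of $G$, apart from the pairing in layer $L$. The last two bounds follow from (9) and Markov's inequality. By (12), Lemma 5(1) and Minkowski's inequality, the $L^p$ norm of $\|\delta_r\|_\sharp$ is at most $C_pm^{-c}$. A union bound with a large fixed $p$ gives the first bound.

*From (13) to (12) in layer $\ell+1$.* In this step we use one fixed $\epsilon$ with $q'':=(1-2\epsilon)\chi^{1/3}>q$. The resulting $\tilde h$ and $c$ therefore do not depend on later choices of $\epsilon$. Lemma 6 and (13) give $\|h^\ell\|_{\mathcal G}^2\le C\Lambda$. By (5),
$$\|P_jh^\ell\|_2\le C\sqrt\Lambda\,\exp\big(-q''\omega_j^{(\ell+1)}/2\big).\tag{14}$$

The kernel $h^\ell\otimes h^\ell$ is uniformly within $Cm^{-c/2}$ of $\frac{c_\sigma}m\sum_r\sigma(G_r)\otimes\sigma(G_r)$. This average has variance $O(1/m)$, and its mean is within $Cm^{-3/2}$ of $\kappa_\ell$. After decreasing $c$, the kernels $h^\ell\otimes h^\ell$ and $\kappa_\ell$ are w.h.p. within $m^{-c}$ in $L^2$.

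Let $\Pi$ be the space of polynomials of degree at most $j_m^{(\ell+1)}$. Its dimension is less than $m$. Define $H:\Pi\to\mathbb R^m$ by $Hu=\int uh^\ell$, and let $\Sigma$ be the operator of $\kappa_\ell$ on $\Pi$. Write $H=U(H^*H)^{1/2}$ with $U$ an isometry. Then
$$\|H-U\Sigma^{1/2}\|\le\|H^*H-\Sigma\|^{1/2}\le m^{-c/2}.$$

Define the new $\tilde h$ as the $\mathbb R^m$-valued polynomial of the same degree with $\int u\tilde h=U\Sigma^{1/2}u$ for $u\in\Pi$. It has the required kernel. It also satisfies (14), by the eigenvalue bound for $\kappa_\ell$.

For every $j$ we have $\|P_j(h^\ell-\tilde h)\|_2\le m^{-c/3}$. For $j\le j_m^{(\ell+1)}$ this follows from the last display, and for larger $j$ from (14). A weighted geometric mean of this bound and (14) gives (12) for any $q'\in(q,q'')$. ∎

From now on we work on the event of Proposition 8, together with the standard high-probability bounds
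$$\|W^\ell(0)\|_{\rm op}\le C\sqrt m,\qquad\|a\|_\infty\le2\sqrt\Lambda,\qquad\|a\|^2\le2m.$$
On this event $\eta K^m(x,x)\le1/2$.

In the last layer put $\phi_r=\sqrt{c_\sigma}\,\sigma'(G_r)\tilde h$ and $\bar\Phi=m^{-1/2}(a_r\phi_r)_{r\le m}$. The kernel
$$\bar K=\bar\Phi\otimes\bar\Phi=\frac2m\sum_{r\le m/2}a_r^2\,\phi_r\otimes\phi_r$$
is an average of independent copies of $a_1^2\,\phi\otimes\phi$. Lemma 6(2) and Proposition 8 give
$$\|\Phi\|_{\mathcal G}+\|\bar\Phi\|_{\mathcal G}\le C\Lambda,\qquad\|\Phi-\bar\Phi\|_{\mathcal G}\le m^{-c}.\tag{15}$$

### B.3 Gradient Perturbations on a Tube

Write $\Delta=W-W(0)$, with Frobenius norm $\|\Delta\|$. Divide the weights into $m+1$ *blocks*: each row of $W^L$ is a block, and the lower layers together form one block $W^{<L}$. Let $\|\Delta\|_*$ be the largest block norm. For a union $I$ of last-layer pairs, let $f_W^I$ be their contribution to $f_W$.

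**Lemma 9.** *Put $\gamma_0=\min\{1/10,1-q^{-2}\}$. Let $(1-\gamma_0)\Lambda\le t\le\Lambda$ and $\tau=(1-\epsilon)\tau(t)$, and suppose that $b_r\le t$ for $r\in I$. Then every block of $\nabla f^I_{W(0)}$ has $[\tau]$-norm at most $C\sqrt{\Lambda/m}$. There is also a constant $\varrho\in(0,1)$ such that, for real or complex $\Delta$ with $\|\Delta\|_*\le\varrho$,*
$$\|\nabla f_W^I-\nabla f_{W(0)}^I\|_{[\tau]}\le C\sqrt{\Lambda/m}\,\big(\|\Delta^{<L}\|+\|\Delta^L_I\|\big).$$

*Proof.* We have $\tau\le(1-\epsilon)q\tau^{(L)}(\Lambda)$, and $\tau^{(\ell)}(\Lambda)\ge q^2\tau^{(L)}(\Lambda)$ for $\ell<L$. Apply Lemma 6(1) with $i=j_m$, together with (6) and (13). On the tube, all initial preactivations in $I$ and in the lower layers have imaginary part at most $(1-\epsilon/3)\varpi$. The bound on the blocks follows.

Fix a point of the tube. We argue by induction over $\ell<L$, using $\|W^\ell(0)\|_{\rm op}\le C\sqrt m$. The vector of preactivations changes by at most $C\|\Delta^{<L}\|$ in Euclidean norm, so $h^\ell$ changes by at most $C\|\Delta^{<L}\|/\sqrt m$. For small $\varrho$, the preactivations stay in the strip $|\operatorname{Im}z|\le(1-\epsilon/4)\varpi$. There $\sigma,\sigma',\sigma''$ are bounded, which justifies each step. The chain rule likewise bounds the Jacobian of $h=h^{L-1}$ with respect to $W^{<L}$ by $C/\sqrt m$.

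Each preactivation in $I$ changes by at most $C\|\Delta\|_*$, so it stays in the same strip. The vector of these preactivations changes by at most $C(\|\Delta^{<L}\|+\|\Delta_I^L\|)$. The last-layer gradient has rows $\sqrt{c_\sigma/m}\,a_r\sigma'(w_r^\top h)h$, so it obeys the stated bound.

The lower-layer gradient is the transposed Jacobian of $h$ applied to
$$\sqrt{c_\sigma/m}\sum_{r\in I}a_r\sigma'(w_r^\top h)\,w_r .$$
By the pairing, this sum vanishes when every $w_r$ is replaced by $w_r(0)$. Subtracting that zero bounds its norm by $C\sqrt\Lambda\,\|\Delta_I^L\|$. The Jacobian bound finishes the proof. ∎

## C The Spectrum of the Finite-Width NTK

Let $\Omega_T$ be the isotropic kernel with eigenvalues $T^{-1}(1+j)^{-d}$. It satisfies $\Omega_T(x,x)\le C/T$. Put $\phi^\circ=\phi\,\mathbf 1_{b(G)\le\Lambda}$ and $K^\circ=\mathbb E\,\phi^\circ\otimes\phi^\circ$. On the event (13), truncating the terms of $\bar K$ in this way does not change $\bar K$.

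### C.1 Relative Concentration down to Scale $m^{-3}$

**Proposition 10.** *Let $1\le T\le m^{3-\theta}$ and $Q=K+\Omega_T$. For odd $F$ and $t\ge\Lambda$,*
$$\|F\|_Q\le m^{C\epsilon}\|F\|_{\mathcal G},\qquad\|F\|_Q\le m^{-c}e^{t/2}\|F\|_{[(1-\epsilon)\tau(t)]}.\tag{16}$$
*Moreover, w.h.p. $-m^{-c}Q\preceq K^m-K\preceq m^{-c}Q$.*

*Proof.* By (11), the odd eigenvalues of $Q$ satisfy
$$Q_j^{-1}\le C(1+j)^d\exp\big((1+\epsilon)\min\{s_j,(3-\theta)\Lambda\}\big).$$
The first inequality follows by treating $s_j\le12\Lambda$ and $s_j>12\Lambda$ separately.

For the second, put $u=s_j/(3t)$, so that $t+2j\tau(t)=t(1+2u^{3/2})$. The AM–GM inequality gives $3u\le1+2u^{3/2}$, with equality only at $u=1$. Hence there is $c_1>0$ such that
$$\min\{3u,3-\theta\}\le(1-2c_1)(1+2u^{3/2})\qquad\text{for all }u\ge0.$$
For $\epsilon\le c_1/2$ it follows that
$$Q_j^{-1}e^{-t-2(1-\epsilon)j\tau(t)}\le C(1+j)^de^{-c_1(t+2j\tau(t))}.$$
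Inserting Lemma 5(3) and summing over $j$ gives the factor $Ct^Ce^{-c_1t}\le m^{-2c}$. This proves (16).

We now measure kernels in the Hilbert–Schmidt norm on $\mathcal H_Q$. In this norm $F\otimes F'$ has size at most $\|F\|_Q\|F'\|_Q$. By (15) and (16), $K^m-\bar K$ has size at most $m^{-c}$.

Lemma 6, (6), (9) and (16) give
$$\mathbb E\|\phi^\circ\|_Q^2\le m^{C\epsilon},\qquad\|\phi\|_Q^2\le Cm^{-2c}e^{\max\{b(G),\Lambda\}}.$$
The truncated average $\bar K$ has mean $K^\circ$ and variance at most $Cm^{-1}\mathbb E\|\phi^\circ\|_Q^4\le m^{-2c+C\epsilon}$. Chebyshev's inequality controls $\bar K-K^\circ$.

Finally, $\mathbb E\|\phi-\phi^\circ\|_Q^2\le Cm^{-2c}$ by (9). We also have $\mathbb E\|\phi^\infty-\phi\|_2^2\le Cm^{-3}$. Using this for $j\le\Lambda^2$, and (10) for larger $j$, gives $\mathbb E\|\phi^\infty-\phi\|_Q^2\le\Lambda^Cm^{-\theta}$. The Cauchy–Schwarz inequality now bounds $K^\circ-K$ by $m^{-c}$. ∎

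### C.2 A Lower Bound at All Polynomial Scales

By (15), the quadratic form of $K^m$ on polynomials of degree $O(\Lambda^{3/2})$ is at most $m^{C\epsilon}\sum_je^{-\omega_j}\|P_ju\|_2^2$. We now prove the matching lower bound.

**Proposition 11.** *Fix $A,\gamma>0$. W.h.p., every odd polynomial $u$ of degree at most $A\Lambda^{3/2}$ satisfies*
$$\Big\|\int u\,\Phi\Big\|^2\ge m^{-\gamma}\sum_je^{-\omega_j}\|P_ju\|_2^2 .$$

*Proof.* It suffices to prove the bound with $m^{-C\gamma}$ for all small $\gamma$. Choose $\gamma'\ll\gamma$ and then $\epsilon\ll\gamma'^2$. Constants in exponents depend on none of these three numbers.

Fix an odd $j\le A\Lambda^{3/2}$, and put
$$X=\|P_j\phi\|_2^2\le C,\qquad b=b(G),\qquad b_*=(1-\gamma)\Lambda,\qquad\zeta=\max\{j\tau(b_*)/b_*-1,\,0\}\le C.$$
The function $\Psi(t)=(1+\zeta)t+2j\tau(t)$ is minimized at $t_*=\min\{s_j/3,b_*\}$. Its minimum is $\Psi_*=(1+\zeta)^{1/3}s_j\le C\Lambda$. Also put
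$$\nu=e^{-t_*-2j\tau(t_*)}=\max_{t\le b_*}e^{-t-2j\tau(t)}\ge m^{-C\gamma}e^{-\omega_j}.$$

*Step 1: A tilted moment.* Use the splitting $G=G'+G''$ of Lemma 7. Let $\xi'$ be the finitely many Gaussian coordinates of $G'$, so that $b(G')\le\|\xi'\|^2/2$.

By (8) and dominated convergence, the Lipschitz constant of $\varsigma(G'')$ tends to zero as $N_*\to\infty$, uniformly in $m$. Given any $C_1$, we can therefore fix $N_*$ so that $\mathbb P(b(G'')>\epsilon^2\Lambda)\le m^{-C_1}$. Outside this event the triangle inequality for $\varsigma$ gives
$$b\le(1+\epsilon)\|\xi'\|^2/2+2\epsilon\Lambda.$$

Up to a constant factor, weighting by $e^{-\zeta'\|\xi'\|^2/2}$ rescales $G'$ by $(1+\zeta')^{-1/2}$. Apply Lemma 7 with $\zeta'=(1+\epsilon)\zeta$, and take $C_1$ large. This gives
$$\mathbb E[Xe^{-\zeta b}]\ge m^{-C\epsilon}e^{-\Psi_*}.\tag{17}$$

*Step 2: Localizing the level.* Put $\bar\tau=qs_{j_m}/(2j_m)=(\frac32q+o(1))\tau(\Lambda)$. By Lemma 6(1) and (6), $\phi$ is bounded on the tube of radius $(1-\epsilon)\min\{\tau(b),\bar\tau\}$. Hence
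$$X\le m^{C\epsilon}(1+b)\,e^{-2j\min\{\tau(b),\bar\tau\}}.\tag{18}$$

We have $\Psi'(t)=(1+\zeta)(1-(t_*/t)^{3/2})$. Thus $\Psi(t)\ge\Psi_*+c\gamma'^2\Lambda$ for $t>b_*+\gamma'\Lambda$. By (18) and (9), these levels contribute at most $m^{C\epsilon-c\gamma'^2}e^{-\Psi_*}$ to (17), which is negligible.

If $\zeta>0$, then $t_*=b_*$, and the levels below $b_*-\gamma'\Lambda$ are negligible too. Those with $\tau(b)\le\bar\tau$ are treated in the same way. The others contribute at most $m^{C\epsilon}e^{-2j\bar\tau}$. Here $\Psi_*=3j\tau(b_*)\ge3b_*$ and $q>1$, so $2j\bar\tau\ge\Psi_*+c\Lambda$ for small $\gamma$.

Put $X'=X\mathbf 1_{b\le b_*+\gamma'\Lambda}$. Removing the tilt from (17), and using (18) once more, we obtain
$$\mathbb EX'\ge m^{-C\gamma'}\nu,\qquad X'\le m^{C\gamma'}e^{-2j\tau(b_*)}\le m^{1-\gamma+C\gamma'}\nu .$$
Split the range of $X'$ above $\mathbb EX'/2$ into $O(\Lambda)$ dyadic intervals. We find a number $x_j$ such that $\pi_j=\mathbb P(X\ge x_j)$ satisfies
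$$x_j\pi_j\ge m^{-C\gamma}e^{-\omega_j},\qquad\pi_j\ge m^{-1+\gamma/2}.\tag{19}$$

*Step 3: A small-ball bound.* Let $D\le\Lambda^C$ be the dimension of the polynomial space. Fix $u$ and $\phi$, let $O$ be Haar distributed on $O(d)$, and put $Y=\|\int u\cdot(\phi\circ O)\|^2$. Schur orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E_OY=\sum_i\frac{\|P_iu\|_2^2\|P_i\phi\|_2^2}{N_i},\qquad Y\le D\,\mathbb E_OY .$$
So $Y\ge\mathbb E_OY/2$ with probability at least $1/(2D)$. The law of $\phi\otimes\phi$ is rotation invariant, and therefore
$$\mathbb P\Big(a_1^2\Big\|\int u\phi\Big\|^2\ge\frac{x_j\|P_ju\|_2^2}{2D}\Big)\ge\frac{c\,\pi_j}D .$$

These events are half-spaces in the $D\times D$ matrix of $a_1^2\phi\otimes\phi$, so they have VC dimension at most $D^2+1$. We apply the Vapnik–Chervonenkis relative deviation inequality [19, Theorem 5.1]. With probability $1-1/m$, every such event of probability $p$ has empirical frequency at least $p/2-CD^2\Lambda/m$ among the $m/2$ pairs. By (19), simultaneously for all $u$ and $j$,
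$$\Big\|\int u\bar\Phi\Big\|^2\ge cD^{-2}x_j\pi_j\|P_ju\|_2^2 .$$

Averaging over $j$ proves the claim for $\bar\Phi$. By (15),
$$\Big\|\int u(\Phi-\bar\Phi)\Big\|^2\le m^{-2c+C\epsilon}\sum_je^{-\omega_j}\|P_ju\|_2^2,$$
which is negligible for small $\gamma$. ∎

## D Proofs for Gradient Descent

### D.1 Stability under Relative Perturbations

Let $K_0\in\{K,K^m\}$ and $Q=K_0+\Omega_{T'}$, and let $1\le T\le\min\{n,T'\}$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. We identify a function with its sample values when needed. For $\mathbf z\in\mathbb R^n$ define
$$K_0\mathbf z=\frac1n\sum_iz_iK_0(\cdot,x_i),\qquad[\mathbf z]=\sup_{\|f\|_Q\le1}\langle\mathbf z,f\rangle_n,\qquad\mathcal Mf=f-\eta K_0f .$$

Let $\mathbf K_0$ and $\mathbf Q$ be the Gram matrices divided by $n$, and put $M=I-\eta\mathbf K_0$. Then $0\preceq M\preceq I$, and $\|K_0\mathbf z\|_Q\le[\mathbf z]=\|\mathbf Q^{1/2}\mathbf z\|_n$.

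Let $\xi_i=y_i-f_\rho(x_i)$. The GD iterates for the kernel $K_0$, and their residuals, are
$$g_k^0=f_\rho-\mathcal M^kf_\rho+g_k^\xi,\qquad g_k^\xi=\eta\sum_{i<k}K_0M^i\xi,\qquad\mathbf z_k^0=-M^k(f_\rho+\xi).$$

Choose $D\ge1$ so that the eigenvalues of $\mathbf K_0$ beyond the largest $D$ sum to at most $1/T$. Truncating the feature map in degree shows that we may take $D\le C(\log eT)^{3(d-1)/2}$ for $K$, by (10). For $K^m$ with $m\le n$ we may take $D\le C(\log n)^{3(d-1)/2}$, by (15).

**Lemma 12.** *Let $\iota\ge2\log(eT)$. With probability at least $1-Ce^{-\iota/2}$ over the sample, the following hold for all $k\le T$ and $f\in\mathcal H_Q$.*

1. $\|f\|_\rho^2\le2\|f\|_n^2+C(\iota+\log n)n^{-1}\|f\|_Q^2$.
2. $(k+1)[\mathcal M^kf]+\sqrt{k+1}\,\|\mathcal M^kf\|_n\le C\|f\|_Q$.
3. $\|\mathcal M^kf\|_Q\le C\iota\|f\|_Q$ *and* $\sqrt{k+1}\,\|\mathcal M^kf\|_\rho\le C\iota^2\|f\|_Q$.
4. $(k+1)[M^k\xi]^2+\|g_T^\xi\|_n^2+T^{-1}\|g_T^\xi\|_Q^2\le C(D+\iota)/n$.

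*Proof.* Part 1 follows from [18, Lemma 3]. That lemma concerns $n$ i.i.d. vectors bounded by $\kappa$, with population and empirical second-moment operators $\Sigma$ and $\widehat\Sigma$. It gives $\Sigma+\lambda\preceq2(\widehat\Sigma+\lambda)$ with probability $1-\delta$ whenever $\lambda\ge9\kappa^2n^{-1}\log(n/\delta)$.

Since $x(1-x)^k\le1/(k+1)$ on $[0,1]$, and $\Omega_{T'}(x,x)\le C/T$, we have
$$\|\mathbf Q^{1/2}M^{k/2}\|^2\le C/(k+1).\tag{20}$$
The sample values of $f$ have the form $\mathbf Q^{1/2}\mathbf w$ with $\|\mathbf w\|_n\le\|f\|_Q$. This gives part 2.

Part 3 follows from $\|\mathcal M^kf\|_Q\le\|f\|_Q+\eta\sum_{i<k}[\mathcal M^if]$, from parts 1 and 2, and from $(\iota+\log n)/n\le C\iota/T$.

For part 4, condition on the inputs. Each term is bounded by $n^{-1}\xi^\top A\xi$ for a matrix $A\succeq0$ with $\|A\|\le C$ and $\operatorname{tr}A\le CD$. For the first term this follows from (20) and the choice of $D$. For the other two, $A$ has eigenvalues at most $C\min\{1,T\lambda\}$, where $\lambda$ runs over the spectrum of $\mathbf K_0$. The Hanson–Wright inequality gives $\xi^\top A\xi\le C(\operatorname{tr}A+\iota\|A\|)$ with probability $1-2e^{-\iota}$. A union bound over $k$ finishes the proof. ∎

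Let $\mathbf z_k=(f_{W(k)}(x_i)-y_i)_i$ be the residual of the network, and put
$$e_k=f_{W(k+1)}-f_{W(k)}+\eta K_0\mathbf z_k.$$

**Lemma 13.**

1. *Suppose that $\vartheta\le1$ and $\pm(K^m-K_0)\preceq\vartheta Q$. If $\|\nabla f_W-\Phi\|_Q\le\vartheta$ at $W(k)$, then $\|W(k+1)-W(k)\|\le C[\mathbf z_k]$. If the same bound holds on the segment from $W(k)$ to $W(k+1)$, then $\|e_k\|_Q\le C\vartheta[\mathbf z_k]$.*
2. *On the event of Lemma 12, suppose that $\|e_i\|_Q\le\Gamma/(i+1)$ for all $i<k\le T$. Then*
$$(k+1)[\mathbf z_k-\mathbf z_k^0]+\sqrt k\,\|f_{W(k)}-g_k^0\|_\rho\le C\iota^3\Gamma .$$

*Proof.* For a vector-valued $F$ and a vector $U$,
$$\|\langle\mathbf z,F\rangle_n\|\le\|F\|_Q[\mathbf z],\qquad\|\langle F,U\rangle\|_Q\le\|F\|_Q\|U\|.$$
For $F=\Phi$, both inequalities hold with $\sqrt2$ in place of $\|F\|_Q$, because $K^m\preceq2Q$.

The step is $-\eta\langle\mathbf z_k,\nabla f_{W(k)}\rangle_n$. The increment of $f_W$ is the inner product of this step with the average of $\nabla f_W$ over the segment. Replacing both gradients by $\Phi$ gives $-\eta K^m\mathbf z_k$, with error at most $C\vartheta[\mathbf z_k]$. Replacing $K^m$ by $K_0$ costs at most as much. This proves part 1.

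For part 2, we have $f_{W(k)}-g_k^0=\sum_{i<k}\mathcal M^{k-1-i}e_i$. Apply Lemma 12 and the bound
$$\sum_{i<k}(i+1)^{-1}(k-i)^{-p}\le Ck^{-p}\log(ek),\qquad p\in\{1/2,1\}.\qquad∎$$

### D.2 Proof of Theorem 2(1)

Take $K_0=K$, $T=T'=\lfloor\min\{n,m^{3-\theta}\}\rfloor$ and $\iota=7\Lambda$. By Lemma 12 there is $R=\Lambda^C$ with $[\mathbf z_k^0]\le R/(k+1)$ for all $k\le T$. Consider the convex set
$$\mathcal B=\{W:\ \|\Delta\|\le R\Lambda^2,\ \|\Delta\|_*\le\varrho\}.$$

Apply Lemma 9 to all neurons with $t=\Lambda$, and then apply (16). On $\mathcal B$ we obtain $\|\nabla f_W-\Phi\|_Q\le m^{-c}$, and every block of $\nabla f_W$ has $Q$-norm at most $m^{-c}$. By Proposition 10, Lemma 13 applies with $\vartheta=m^{-c}$.

Suppose that $W(i)\in\mathcal B$ and $[\mathbf z_i]\le2R/(i+1)$ for all $i\le k$, where $k<T$. This holds for $k=0$. Summing the steps gives
$$\|\Delta(k+1)\|\le CR\Lambda,\qquad\|\Delta(k+1)\|_*\le Cm^{-c}R\Lambda,$$
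so $W(k+1)\in\mathcal B$. Hence $\|e_i\|_Q\le Cm^{-c}R/(i+1)$ for $i\le k$. Lemma 13(2) gives $[\mathbf z_{k+1}]\le2R/(k+2)$, which closes the induction.

The same lemma gives $\|f_{W(k)}-g_k\|_\rho\le\Lambda^Cm^{-c}/\sqrt k$ for $1\le k\le T$. ∎

### D.3 Proof of Theorem 3(2)

Suppose first that $\beta=1/2$ or $m>n$. Then Theorem 2(1) applies up to time $n$. Take $T=\lceil n/\log n\rceil$, and use Lemma 12 with $K_0=K$, $T'=T$ and $\iota=2\log(en)$. Since $\mathcal M$ is a contraction on $\mathcal H_K$, parts 1 and 2 give $\|\mathcal M^Tf_\rho\|_\rho^2\le C\log n/n$. Parts 1 and 4 give $\|g_T^\xi\|_\rho^2\le C\mathfrak r_n$. This proves the claim in these cases.

Now let $\beta>1/2$ and $n^\alpha\le m\le n$. We take $K_0=K^m$, $Q=K^m+\Omega_n$ and $\iota=2\log(en)$. Define
$$w_\alpha(s)=\inf_{0<u\le\alpha}\big\{u+2(s/3)^{3/2}u^{-1/2}\big\}.$$
This function is continuous, and $w_\alpha(s)/s$ is nondecreasing.

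At $s=1/(2\beta)$ the expression in braces is $u+(54\beta^3u)^{-1/2}$. It decreases strictly on $(0,1/(6\beta)]$ to its minimum $1/(2\beta)$, and it takes the value $1$ at $u=\alpha_\beta$. Therefore
$$w_\alpha\big(\tfrac1{2\beta}\big)<1\ \text{ if }\alpha>\alpha_\beta,\ \beta>\tfrac12;\qquad w_\alpha\big(\tfrac1{2\beta}\big)>1\ \text{ if }\alpha<\alpha_\beta,\ \beta\ge\tfrac12 .\tag{21}$$

**Step 1: The norm of $Q$.** Choose $J=A\Lambda^{3/2}$ so that $e^{-\omega_j/2}\le n^{-2}(1+j)^{-d}$ for $j>J$. For any $u\in L^2$,
$$\Big\|\int u\Phi\Big\|^2\ge\frac12\Big\|\int(P_{\le J}u)\Phi\Big\|^2-\Big\|\int(P_{>J}u)\Phi\Big\|^2 .$$
Bound the first term by Proposition 11 with $\gamma=\epsilon/2$. By (15), the second term is absorbed by half of $\Omega_n$. It follows that for odd $F$,
$$\|F\|_Q^2\le m^\epsilon\sum_j\min\{e^{\omega_j},n(1+j)^d\}\|P_jF\|_2^2\le m^{C\epsilon}\|F\|_{\mathcal G}^2 .\tag{22}$$

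**Step 2: The target.** By (21) there is $s_0>1/(2\beta)$ with $w_\alpha(s_0)<2\beta s_0$. We also have $\omega_j\le w_\alpha(s_j/\log n)\log n$. Treating $s_j\le s_0\log n$ and $s_j>s_0\log n$ separately gives
$$\min\{\omega_j,\log n\}\le(1-c)\,2\beta s_j .$$
By the source condition, (10) and (22), for every $i$,
$$\|P_{\ge i}f_\rho\|_Q\le Cm^{\epsilon/2}e^{-cs_i}.\tag{23}$$

**Step 3: The low frequencies are learned early.** Let $k_1=\lceil m^{1/10}\rceil$. We claim that, for some $c_1>0$ independent of $\epsilon$, w.h.p.
$$\|\mathcal M^{k_1}f_\rho\|_Q\le m^{-c_1}.\tag{24}$$

Fix a small $\gamma\le1/100$. Let $f_1$ be the part of $f_\rho$ in the degrees with $s_j\le\gamma\Lambda$, and put $u=\mathbf L^{-1}f_1$. By (11), $\|u\|_2\le m^{2\gamma}$. Write $\mathbf L_{K'}$ for the integral operator of a kernel $K'$. We bound $(\mathbf L_{K^m}-\mathbf L)u$ in the norm $\mathcal G$, in three parts.

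- By (15), $K^m-\bar K$ contributes at most $m^{-c}\|u\|_2$.
- By Lemma 6(2) and (9), $\mathbb E\|\phi^\circ\|_{\mathcal G}^2\le C$. Chebyshev's inequality shows that $\bar K-K^\circ$ w.h.p. contributes at most $m^{-1/3}\|u\|_2$.
- The kernel $K^\circ-K$ is isotropic and uniformly $O(1/m)$. It contributes at most $Cm^{\gamma-1}\|u\|_2$.

Let $\mathbf u$ be the vector of sample values of $u$. Then $\mathbb E\|K^m\mathbf u-\mathbf L_{K^m}u\|_Q^2\le C\|u\|_2^2/n$, and w.h.p. $\|\mathbf u\|_n\le m^{3\gamma}$.

Combine these bounds with (22) and (23), choosing first $\gamma$ and then $\epsilon$ small. We obtain $f_\rho=K^m\mathbf u+f_2$ with $\|f_2\|_Q\le m^{-c}$. By (20),
$$\|\mathcal M^{k_1}K^m\mathbf u\|_Q\le[M^{k_1}\mathbf u]\le Cm^{3\gamma-1/20}.$$
Lemma 12(3) bounds $\mathcal M^{k_1}f_2$, and (24) follows.

**Step 4: The nonlinear dynamics.** Put $c_2=\min\{c_1/2,\gamma_0/4\}$ and $T=\lceil nm^{-3c_2}\rceil$. Define
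$$R_k=m^\epsilon\quad(k<2k_1),\qquad R_k=m^{-c_2}\quad(2k_1\le k\le T).$$
Lemma 12, (23) and (24) give $[\mathbf z_k^0]\le R_k/(k+1)$.

We prove by induction that $[\mathbf z_k]\le2R_k/(k+1)$, that $\|\Delta(k)\|_*\le\varrho$, and that $\|\nabla f_{W(k)}-\Phi\|_Q\le1$. Assume these bounds up to time $k<T$. The following estimates hold along the path up to $W(k+1)$.

By Lemma 13(1), $\|\Delta\|\le m^{2\epsilon}$. By Lemma 9, every block of $\nabla f_{W(i)}$ is at most $m^{-1/2+3\epsilon}$ on the sphere, and $\|\mathbf z_i\|_n\le Cm^{2\epsilon}$. So the first $2k_1$ steps move each block by at most $m^{-1/3}$. All later steps together move $W$ by at most $C\Lambda m^{-c_2}$. In particular $\|\Delta\|_*\le\varrho$.

Let $I$ be the set of last-layer neurons with $b_r>(1-\gamma_0)\Lambda$. By (13), $|I|\le\Lambda m^{\gamma_0}$. Apply Lemma 9 and (7) to $I$ with $t=\Lambda$, and to its complement with $t=(1-\gamma_0)\Lambda$. By (22),
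$$\|\nabla f_W-\Phi\|_Q\le m^{C\epsilon}\big(m^{-\gamma_0/2}\|\Delta\|+\|\Delta^{<L}\|+\|\Delta_I^L\|\big).$$

The early steps contribute at most $\sqrt{|I|}\,m^{-1/3}\le m^{-1/4}$ to $\|\Delta_I^L\|$. The right side is therefore at most $m^{-2c_2+C\epsilon}$ during the first $2k_1$ steps, and at most $m^{-c_2+C\epsilon}$ afterwards. In both phases Lemma 13(1) gives
$$\|e_i\|_Q\le m^{-2c_2+C\epsilon}/(i+1).$$
Lemma 13(2) now closes the induction.

Finally, Lemma 13(2), Lemma 12(3) and (24) give
$$\|f_{W(T)}-g_T^0\|_\rho^2+\|\mathcal M^Tf_\rho\|_\rho^2\le m^{-4c_2+C\epsilon}/T\le1/n .$$
Parts 1 and 4 of Lemma 12 give $\|g_T^\xi\|_\rho^2\le C\mathfrak r_n$. ∎

### D.4 Proofs of the Lower Bounds

**Proposition 14.** *Let $\beta\ge1/2$ and $0<\alpha<\alpha_\beta$. There is $\gamma>0$ with the following property. If $m\le T^\alpha$ and $T\le n$, there is a noiseless $\rho\in\mathcal P_\beta$ for which w.h.p.*
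$$\|f_{W(k)}-f_\rho\|_\rho\ge\tfrac12T^{-1/2+\gamma}\qquad\text{for all }k\le T^{1+\gamma}.$$

*Proof.* Take $\epsilon\le\gamma\le1/6$, and let $j$ be the largest odd integer with $2\beta s_j\le(1-3\gamma)\log T$. Since $\Lambda\le\alpha\log T$, we have $\omega_j\ge w_\alpha(s_j/\log T)\log T$. By (21) and continuity, we can choose $\gamma$ so small that
$$(1-3\epsilon)\omega_j\ge(1+7\gamma)\log T.$$

Let $Y$ be a harmonic of degree $j$ with $\|Y\|_2=1$. Put $A=T^{-1/2+\gamma}$, and let the labels be $y=AY(x)$. For large $T$ we have $|y|\le1$, and $A\le B\mu_j^\beta$ by (11). Thus $\rho\in\mathcal P_\beta$.

*Nearby networks have almost no high frequencies.* On the ball $\|\Delta\|\le\varrho$, Lemma 9, (7) and (15) give $\|\nabla f_W\|_{\mathcal G}\le\Lambda^C$. Since $f_{W(0)}=0$, it follows that
$$\|P_{\ge j}f_W\|_\infty\le\Lambda^Ce^{-(1-3\epsilon)\omega_j/2}\le T^{-1/2-3\gamma}.\tag{25}$$
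Every network in this ball is therefore at distance at least $A/2$ from $f_\rho$. It remains to show that GD stays in the ball.

*The loss can decrease only slightly in the ball.* Consider the empirical Gram matrix of the harmonics of degree at most $j$. Its expected squared Frobenius distance from the identity is at most $(\log T)^C/n$. So w.h.p. this distance is at most $T^{-1/3}$. Then $\|Y\|_n\le2$, and $|\langle p,Y\rangle_n|\le2T^{-1/3}\|p\|_n$ for every polynomial $p$ of degree less than $j$.

Split $f_W=P_{<j}f_W+P_{\ge j}f_W$ and use (25). Throughout the ball,
$$\begin{aligned}\mathcal L_S(0)-\mathcal L_S(f_W)&=A\langle f_W,Y\rangle_n-\tfrac12\|f_W\|_n^2\\&\le2AT^{-1/3}\|f_W\|_n+4AT^{-1/2-3\gamma}-\tfrac12\|f_W\|_n^2\\&\le2A^2T^{-2/3}+4AT^{-1/2-3\gamma}\le6T^{-1-2\gamma}.\end{aligned}\tag{26}$$

*GD does not leave the ball.* Apply Lemma 9 with complex $\Delta$, and then Cauchy's estimate. For $\|\Delta\|\le\varrho/2$ this gives $\|\nabla^2f_W(x)\|_{\rm op}\le C\sqrt{\Lambda/m}$. Since $\eta K^m(x,x)\le1/2$, the empirical risk is $\eta^{-1}$-smooth there.

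Suppose that up to time $k$ the loss has not increased and $\|\Delta\|\le\varrho/4$. The next step has length at most $CA$, so it stays within radius $\varrho/2$, and the descent lemma applies to it. Summing the descent inequalities and using (26) gives, for $k+1\le T^{1+\gamma}$,
$$\|\Delta(k+1)\|^2\le(k+1)\sum_{i\le k}\|W(i+1)-W(i)\|^2\le12\eta(k+1)T^{-1-2\gamma}\le12\eta T^{-\gamma}.$$
This is less than $(\varrho/4)^2$ for large $T$, which closes the induction. ∎

**Proof of Theorem 3(3).** Take $T=n$ in Proposition 14. ∎

**Proof of Theorem 2(2).** Apply Proposition 14 with $\beta=1/2$ and $\alpha=1/(3+\theta)$. The labels are noiseless, so $g_T-f_\rho=-\mathcal M^Tf_\rho$ with $K_0=K$. Use parts 1 and 2 of Lemma 12 with $\iota=2\log(eT)$, and the fact that $\mathcal M$ is a contraction on $\mathcal H_K$. They give $\|g_T-f_\rho\|_\rho^2\le C\log T/T$ w.h.p. The triangle inequality finishes the proof. ∎

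**Proof of Theorem 3(1).** By (11), $\mu_j^\beta\ge n^{-1/4}$ for odd $j\le c(\log n)^{3/2}$. These degrees contain $D\asymp n\mathfrak r_n$ orthonormal harmonics $Y_1,\dots,Y_D$.

Consider the functions $c_0n^{-1/2}\sum_i\pm Y_i$. For large $n$ they satisfy the source condition and are bounded by $1/2$. Each is therefore the regression function of a member of $\mathcal P_\beta$ with labels $\pm1$. Any two of the resulting sample distributions have Kullback–Leibler divergence at most $Cc_0^2D$.

The Varshamov–Gilbert bound provides $e^{cD}$ of these functions with pairwise squared distances at least $cc_0^2D/n$. For small $c_0$, Fano's inequality proves the claim. ∎
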